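# LOWER BOUNDS FOR MONOTONE METHODS FOR SECULAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask how far the monotonically convergent methods for the secular equation of a rank-one modification can be improved. The methods considered evaluate the secular function and its first $m-1$ derivatives at each iterate, with $m\ge2$. They may keep all earlier values, know all poles, and retain any fixed number of the nearest terms exactly. We first determine, in terms of harmonic measure, when two rational Pick functions with prescribed roots can have the same interpolation data. This yields the exact worst-case error of the best monotone step from a single point. We then show that, from a starting point whose suitably measured distance to the pole is too small by a factor $\kappa$, the best monotone method needs in the worst case between $\log\kappa/(2\log(m+1))-O(1)$ and $\log\kappa/(2\log(1+2m/\pi))+O(1)$ steps to come within a factor two of the root. Without monotonicity, $O(\log\log\kappa)$ steps suffice. A logarithmic lower bound is also proved for an explicit, well-scaled family of equations.

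## 1. INTRODUCTION

The eigenvalues of a real diagonal matrix with a symmetric rank-one modification are the roots of the secular equation

$$1+\sigma\sum_{j=1}^n\frac{\zeta_j^2}{d_j-\lambda}=0\tag{1}$$

(see [7]). It must be solved at every stage of the divide and conquer method [5]. We take $\sigma>0$, $\zeta_j\neq0$ and $d_1<\dots<d_n$, and seek the root in $(d_i,d_{i+1})$. Setting $\lambda=d_i+\sigma t$ and $\delta_j=(d_j-d_i)/\sigma$ gives

$$f(t)=1+\sum_{j=1}^n\frac{\zeta_j^2}{\delta_j-t}=0,\qquad 0=\delta_i<t<\delta_{i+1}=\delta.\tag{2}$$

We call $f$ a *secular function*, call the $\zeta_j^2$ its *weights*, and denote its root in $(0,\delta)$ by $t^*$. Errors are measured by

$$e(t)=1-\frac{u}{u^*},\qquad u=\frac{\delta t}{\delta-t},\qquad u^*=\frac{\delta t^*}{\delta-t^*}.$$

A small $|e(t)|$ means that the distances to both neighboring poles have small relative error, as is needed for computing eigenvectors.

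Second-order methods for (2) were given by Bunch, Nielsen and Sorensen [4], Li [10] and Melman [11], and third-order methods in [2, 13]. Melman [12] showed that the methods of [4] and the fixed weight and hybrid methods all improve on Newton's method for $(\delta-t)f(t)$ or $tf(t)$, and he derived further improvements. His analysis rests on interpolants that lie on one side of $f$, so that the iterates cannot pass the root. We determine how much can be gained under that restriction.

We consider deterministic methods that evaluate $f,f',\dots,f^{(m-1)}$ at each iterate, with unlimited memory and with the side information listed in §2. Our results are the following.

1. Two functions of the relevant class, with roots $a<b$, can agree at given nodes if and only if the harmonic measures of $[a,b]$ at these nodes add up to at most one (Theorem 3.1).
2. The best monotone step from a single point with error at most $e$ has worst-case error $E_m(e)$, where $E_m$ is given by elliptic functions. One has $E_2(e)=e^2$, and $E_m(e)\sim4^{2-m}e^m$ as $e\to0$ (Theorem 3.2). For $m=2$, the Newton method from which [12] starts already attains this bound.
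3. When $u^*/u_0\le\kappa$, the best monotone method needs, in the worst case, $\Theta(\log\kappa/\log m)+O(1)$ steps to reduce the error to $1/2$ (Theorem 3.3). The best guaranteed average growth factor of $u$ per step lies between $(1+2m/\pi)^2$ and $(m+1)^2$, and it is asymptotic to $4m^2/\pi^2$ for large $m$.

Lower bounds for root finding are usually proved by exhibiting functions that a method cannot tell apart, and we do the same. Brent, Winograd and Wolfe [3] bound the local order of methods with memory for analytic functions, and Gross and Johnson [8] study minimax search for convex functions. Recently, Wang, Chen and Xia [15] found the minimax rates for concave functions whose slopes lie between fixed bounds. Lower bounds for those classes do not carry over to secular functions, which are much more rigid, and secular functions obey no uniform slope bounds.

Classical moment theory [9] describes the values compatible with *given* interpolation data. Theorem 3.1 concerns the worst case over all data, and its extremal functions are built in the manner of Zolotarev and Akhiezer [1]. We are not aware of earlier versions of the three results above.

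Arithmetic is exact throughout, and in §3 the worst case is taken over all $n$. The lower bounds on iteration counts do not apply to methods that may cross the root, such as the "middle way" of [10], or to algorithms with unrestricted access to the exact weights. We do not determine the exact growth factor for fixed $m$. For $m=2$ it lies between $5.16$ and $9$.

Section 2 contains the preliminary results and §3 the main theorems. An explicit example is given in §4.

## 2. PRELIMINARY RESULTS

*Notation.* Two functions *agree* at a list of nodes if their difference vanishes at each node at least as many times as that node is listed. We write $\mathrm i=\sqrt{-1}$. The class $\mathcal R$ consists of the rational Pick functions

$$r(t)=\alpha+\beta t-\sum_l\frac{w_l}{t+s_l},$$

and the class $\mathcal S$ consists of the nonzero functions

$$S(t)=\beta+\sum_l\frac{w_l}{t+s_l}.$$

Here the sums are finite, $\alpha$ is real, $\beta\ge0$, $w_l>0$ and $s_l\ge0$. Checking term by term shows that a secular function, regarded as a function of $u$, belongs to $\mathcal R$. A real rational function is *positive real* if its real part is positive for $\operatorname{Re}z>0$.

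For an integer $p\ge0$, the *side information of depth $p$* of a secular function consists of

- all poles $\delta_j$,
- the weights $\zeta_j^2$ with $j\ge i-p$,
- the sum of all weights,
- the values $f^{(l)}(\delta/2)$ for $0\le l<p$.

The first lemma is classical. Part (ii) is Foster's reactance theorem [6], and part (iii) comes from Schur's algorithm [14].

**Lemma 2.1.** (i) *Let $T>0$. The nonzero functions in $\mathcal R$ that vanish at $T$ are exactly the functions $(t-T)S(t)$ with $S\in\mathcal S$.*

(ii) *For an odd real rational function $F$ that is positive on $(0,\infty)$, the following are equivalent: $F$ is positive real; $F(z)=zS(z^2)$ with $S\in\mathcal S$; the zeros and poles of $F$ are simple, lie on the imaginary axis (including $\infty$), and alternate.*

(iii) *Given a positive real $F$ and nodes $z_1,\dots,z_M>0$, there is an $S\in\mathcal S$ such that $zS(z^2)$ agrees with $F$ at these nodes.*

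*Proof.* Part (i) follows from

$$\frac1{T+s}-\frac1{t+s}=\frac{t-T}{(T+s)(t+s)}.$$

For (iii), we claim that every real rational $h$ with $|h|\le1$ in the right half-plane agrees at the nodes with a real finite Blaschke product. This is trivial if $M=0$ or $h\equiv\pm1$. Otherwise write

$$h=\frac{\gamma+bh_1}{1+\gamma bh_1},\qquad \gamma=h(z_1),\qquad b=\frac{z-z_1}{z+z_1}.$$

By Schwarz's lemma $|h_1|\le1$. By induction, $h_1$ may be replaced with a real Blaschke product that agrees with it at $z_2,\dots,z_M$. This proves the claim.

Apply it to $h=(F-1)/(F+1)$, with $M\ge1$. The resulting product $B$ satisfies $|B(z_1)|<1$ and $B(z)B(-z)=1$. Hence $(1+B)/(1-B)$ is odd and positive real, and (ii) applies. $\square$

The next lemma lets us ignore side information when proving lower bounds.

**Lemma 2.2.** *Let $r_0,\dots,r_N\in\mathcal R$, $p\ge0$ and $\eta>0$, and let $I\subset(0,\infty)$ be a compact interval. There are secular functions $f_0,\dots,f_N$ with the same side information of depth $p$, with $\delta>1/\eta$ and $I\subset(0,\delta/2)$, such that*

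(i) *$|cf_k-r_k|<\eta$ on $I$, for a constant $c>0$ independent of $k$;*

(ii) *$f_k-f_0$ is the product of $r_k-r_0$ and a rational function without poles in $(0,\infty)$.*

*Proof.* We modify all the $r_k$ simultaneously. Each modification changes them arbitrarily little on $I$ and multiplies their differences by a factor of the kind allowed in (ii).

First replace $r_k$ by

$$\frac{t\,r_k(t)-C\varepsilon}{t+\varepsilon}.$$

As $\varepsilon\downarrow0$, the numbers $r_k(-\varepsilon)$ are bounded below. For a fixed large $C$ and all small $\varepsilon$, the residue at $-\varepsilon$ is therefore negative. The other residues keep their signs, and there is no pole at $0$. The new functions thus lie in $\mathcal R$, with all finite poles in $(-\infty,-\varepsilon]$.

Next replace $r_k$ by

$$\frac{R\,r_k(t)+Ct}{t+R}.$$

As $R\to\infty$, the numbers $r_k(-R)$ are bounded above. For a fixed large $C>0$ and all large $R$, the new functions therefore lie in $\mathcal R$, and they are bounded at infinity. Perform this modification $p+3$ times, choosing $C$ and $R$ afresh each time. The functions then have a common value $c>0$ at infinity, and their differences are $O(t^{-p-2})$.

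Now add to each function a common small positive multiple of $\sum_{d\in\Delta}(d-t)^{-1}$. Here $\Delta$ consists of all poles now present, together with $p+1$ points of $(-\varepsilon,0]$, one of which is $0$. All functions then have the pole set $\Delta$ and positive weights. In terms of these modified functions, put

$$f_k=\frac1c\left(r_0+\Big(1-\frac{2t}{\delta}\Big)^p(r_k-r_0)+\frac1{\delta-t}\right).$$

For large $\delta$ the weights remain positive. The differences $f_k-f_0$ have no poles in $(-\varepsilon,\infty)$ and vanish $p$ times at $\delta/2$. They are also $O(t^{-2})$, so the sums of the weights coincide. $\square$

**Lemma 2.3.** *For each $\alpha\in(0,\pi/2)$ there is a constant $C_\alpha$ with the following property. If $z_1,\dots,z_M\in(0,1)$ and $2\sum_j\arcsin z_j\le\pi-\alpha$, then there is a real rational function $g$ such that*

(i) *$g$ is finite and has positive real part on the closed right half-plane, including $\infty$;*

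(ii) *$g(z)^2$ agrees with $1-z^2$ at $z_1,\dots,z_M$;*

(iii) *$\tan|\arg g(\mathrm iy)|\le C_\alpha\min(y,1/y)$ for $y>0$.*

*Proof.* Put $\theta_j=\arcsin z_j$. After adding a node if necessary, we have $2\sum\theta_j=\pi-\alpha$. The substitution $z=2x/(1+x^2)$ maps the half-disk $D=\{|x|<1,\ \operatorname{Re}x>0\}$ conformally onto the right half-plane slit along $[1,\infty)$, and takes $x_j=\tan(\theta_j/2)$ to $z_j$. With $c=\tan(\alpha/2)$ and $b_s(x)=(x-s)/(1-sx)$, define

$$\Psi(x)=\frac{x}{b_{-c}(x)}\prod_j\frac{b_{x_j}(x)}{b_{-x_j}(x)},\qquad g=\frac{1-x^2}{1+x^2}\cdot\frac{1+\Psi}{1-\Psi}.$$

Since $\Psi(1/x)=1/\Psi(x)$, the function $g$ is invariant under $x\mapsto1/x$, and so it is a real rational function of $z$. The square of its first factor is $1-z^2$, and $\Psi$ vanishes at the $x_j$. This gives (ii).

The function $\Psi$ has no poles in $\overline D$. On the diameter $x=\mathrm i\xi$ we have $|\Psi|^2=\xi^2(1+c^2\xi^2)/(\xi^2+c^2)$, so that

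$$|\Psi(\mathrm i\xi)|\le\frac{2\xi}c,\qquad 1-|\Psi(\mathrm i\xi)|^2\ge\frac{c^2(1-\xi)}2\qquad(0\le\xi\le1).\tag{3}$$

On the arc $x=\exp(\mathrm i\tau)$, $|\tau|\le\pi/2$, we have $\Psi=\exp(\mathrm iA(\tau))$ with $A$ odd. Writing $P_s=(1-s^2)/(1-2s\cos\tau+s^2)$, we find

$$A'=1-P_{-c}+\sum_j(P_{x_j}-P_{-x_j})>0.$$

Since $\arg b_s(\mathrm i)=\pi/2+2\arctan s$, we also have $A(\pi/2)=\alpha+2\sum\theta_j=\pi$.

By the maximum principle, $|\Psi|<1$ on $\overline D$ away from the arc. On the arc, $\Psi=1$ only at $x=1$ and $\Psi=-1$ only at $x=\pm\mathrm i$, in each case simply. Hence $g$ has no zeros or poles in $\overline D$. It equals $\tan\tau\cot(A/2)>0$ on the arc and has positive real part on the diameter. This gives (i).

For (iii), consider the disk $|x-\mathrm i|\le1/2$. There $\operatorname{Im}x\ge1/2$ and $|\operatorname{Im}(1/x)|\ge2/9$, so

$$|x/b_{-c}|\le8,\qquad|b_{x_j}/b_{-x_j}|\le(1+4x_j)(1+9x_j).$$

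As $\sum x_j\le\pi/2$, the function $\Psi$ is bounded on this disk by an absolute constant. At $\xi=1$, both $\Psi(\mathrm i\xi)=-1$ and its $\xi$-derivative $-A'(\pi/2)$ are real. Cauchy's estimate near $\xi=1$, and $|\Psi|\le1$ elsewhere, give $|\operatorname{Im}\Psi(\mathrm i\xi)|\le C(1-\xi)^2$ on $[0,1]$ with an absolute $C$. Together with (3), this yields

$$\tan|\arg g|=\frac{2|\operatorname{Im}\Psi|}{1-|\Psi|^2}\le C'_\alpha\,\xi(1-\xi).$$

Finally, $y=2\xi/(1-\xi^2)$ satisfies $\xi\le y$ and $1-\xi\le2/y$. $\square$

We call $q>1$ *admissible for $m$* if for every $N$ there are $S,S_1,\dots,S_N\in\mathcal S$ such that, for $1\le k\le N$,

$$(1-t/q^k)S_k(t)\ \text{ agrees $m$-fold with }S(t)\text{ at each of }1,q,\dots,q^{k-1}.\tag{4}$$

The essential requirement is that one function $S$ serves for all $k$.

**Lemma 2.4.** (i) *The number $(m+1)^2$ is admissible for $m$.*

(ii) *If $\gamma>2/\pi$, then $(\gamma m)^2$ is admissible for all sufficiently large $m$.*

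*Proof.* Let $Q=\sqrt q$. By Lemma 2.1(iii), it suffices to find positive real functions $F,F_1,\dots,F_N$ such that $(1-z^2/Q^{2k})F_k$ agrees $m$-fold with $F$ at $1,Q,\dots,Q^{k-1}$.

For (i), let $Q=m+1$ and

$$B=\prod_{j<k}\Big(\frac{z-Q^j}{z+Q^j}\Big)^m,\qquad H=\frac{1+B}{1-B}-\frac z{Q^k}.$$

The function $(1+B)/(1-B)$ is odd and positive real. Since $m\sum_{j<k}Q^j=Q^k-1$, it behaves like $z/(Q^k-1)$ at infinity. By Lemma 2.1(ii), $H$ is therefore positive real. It agrees with $1-z/Q^k$ at the nodes, so we may take

$$F=1,\qquad F_k=\frac12\Big(\frac1H+\frac1{1+z/Q^k}\Big).$$

For (ii), let $Q=\gamma m$ and fix $\alpha\in(0,\pi/2)$ with $2/\gamma<\pi-\alpha$. As $m\to\infty$, we have $2m\sum_{l\ge1}\arcsin Q^{-l}\to2/\gamma$. For large $m$ and every $k$, Lemma 2.3 thus provides a function $g_k$ for the $m$-fold nodes $Q^{-1},\dots,Q^{-k}$. Put

$$F(z)=\prod_{l=1}^Ng_l(z/Q^l),\qquad F_k(z)=\frac{F(z)}{g_k(z/Q^k)^2}.$$

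The interpolation conditions hold by Lemma 2.3(ii). For $y>0$, at most one of the numbers $y/Q^l$ lies in $[Q^{-1/2},Q^{1/2})$. Hence

$$\sum_{l=1}^N|\arg g_l(\mathrm iy/Q^l)|\le\arctan C_\alpha+\frac{2C_\alpha Q^{-1/2}}{1-1/Q}.$$

For large $m$ this is less than $\pi/2$, whatever the value of $N$. By symmetry and the maximum principle, every sum $\sum_l\pm\arg g_l(z/Q^l)$ has modulus less than $\pi/2$ in the right half-plane. Thus $F$ and all $F_k$ are positive real. $\square$

## 3. MONOTONE METHODS

Let $m\ge2$ and $p\ge0$. A *method of type $(m,p)$* is any rule that determines $t_{k+1}\in(0,\delta)$ from the side information of depth $p$, the points $t_0,\dots,t_k$, and the values

$$f^{(l)}(t_j),\qquad 0\le l<m,\quad0\le j\le k.$$

It is *monotone* if $0<t_0\le t^*$ implies $t_k\le t^*$ for all $k$. We do not even require the iterates to increase. We write $u_k$ for the value of $u$ at $t_k$.

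The terms of (2) with $j>i$ are known to such a method, so it can evaluate the sums over $j\le i$ and $j>i$ separately. The BNS1 and FW1 methods of [12] and the improved FW1 method of [12, Theorem 3.3] are therefore monotone methods of type $(2,0)$. The corresponding hybrid methods of [12], retaining any fixed number of the nearest terms, are monotone methods of type $(2,p)$.

**3.1. Indistinguishable roots.** For $0<a<b$, let $\Omega=\mathbb C\setminus((-\infty,0]\cup[a,b])$. Let $\omega(t;a,b)$ be the bounded harmonic function on $\Omega$ with boundary values $1$ on $[a,b]$ and $0$ on $(-\infty,0]$.

We recall its standard description [1]. The integral $\int_0^t(s(a-s)(b-s))^{-1/2}ds$, normalized to a function $w(t)$ with $w(a)=1$, maps the upper half-plane onto a rectangle $0<\operatorname{Re}w<1$, $0<\operatorname{Im}w<L$. By reflection, $v=\exp(\pi w/L)$ maps $\Omega$ conformally onto an annulus $1<|v|<R$, and

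$$\omega=\frac{\log|v|}{\log R}.$$

The inner circle corresponds to $[-\infty,0]$ and the outer circle to $[a,b]$. The inverse map $t(v)$ is meromorphic on the closed annulus. It takes the values $0,\infty,a,b$ doubly at $v=1,-1,R,-R$, respectively, and is locally univalent elsewhere. For $0<t<a$,

$$\omega(t;a,b)=\frac1{K(\mu)}\int_0^{\sqrt{t/a}}\frac{dy}{\sqrt{(1-y^2)(1-\mu^2y^2)}},\qquad\mu^2=\frac ab,\tag{5}$$

where $K$ is the complete elliptic integral of the first kind.

**Theorem 3.1.** *Let $0<a<b$ and $t_1,\dots,t_M\in(0,a)\cup(b,\infty)$, with $M\ge1$ and repetitions allowed. There exist nonzero $r_1,r_2\in\mathcal R$ that agree at these nodes and satisfy $r_1(a)=r_2(b)=0$ if and only if*

$$\sum_{j=1}^M\omega(t_j;a,b)\le1.\tag{6}$$

*Proof.* Let $v_j$ be the image of $t_j$ in the annulus, and let $\rho=\sqrt{(t-a)/(t-b)}$, with $\operatorname{Re}\rho>0$ in $\Omega$. As a function of $v$, $\rho$ is positive on the inner circle and imaginary on the outer one. Its only zero is at $R$ and its only pole is at $-R$, and both are simple.

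*Necessity.* By Lemma 2.1(i), $r_1=(t-a)S_1$ and $r_2=(t-b)S_2$ with $S_1,S_2\in\mathcal S$. By Lemma 2.1(ii), $S_2/S_1$ is a quotient of two functions with positive real part on $\mathbb C\setminus(-\infty,0]$. It therefore has a square root $h$ there with $\operatorname{Re}h>0$, and $h>0$ on $(0,\infty)$. Put

$$\Phi=\frac{h-\rho}{h+\rho},\qquad\text{so that}\qquad r_2-r_1=(t-b)S_1(h+\rho)^2\,\Phi.\tag{7}$$

Then $\Phi$ is analytic in the annulus and vanishes at the $v_j$, with multiplicity.

From $|h-\rho|\le|h+\bar\rho|$ and $|h+\rho|\ge\operatorname{Re}\rho$ we get

$$|\Phi|\le1+\frac{2|\operatorname{Im}\rho|}{\operatorname{Re}\rho}.$$

Thus $\limsup|\Phi|\le1$ at the inner circle. On the outer circle, $\Phi$ is analytic and $|\Phi|=1$, because $\rho/h$ is imaginary. Hence $|\Phi|<1$ in the annulus, and $\arg\Phi$ increases strictly along the outer circle. Since $\Phi=1$ there only at $v=R$, its winding number along that circle is one.

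By the argument principle, the mean of $\log|\Phi|$ over $|v|=x$ has derivative with respect to $\log x$ equal to one minus the number of zeros in $x<|v|<R$. The mean vanishes at $x=R$. It therefore equals

$$-\log\frac Rx+\sum_{\Phi(v)=0,\ |v|>x}\log\frac{|v|}x .$$

This expression is nonpositive. Keeping only the zeros $v_j$ and letting $x\downarrow1$ gives (6).

*Sufficiency.* Since $\omega$ takes all values in $(0,1)$ on $(0,a)$, we can add a node, if necessary, so that equality holds in (6). Let $G$ be the sum of the Green's functions of the annulus with poles at the $v_j$, and let $G^*$ be its harmonic conjugate. By Green's formula, the flux of $-G$ through the outer circle is $2\pi\sum\omega(t_j;a,b)=2\pi$. Hence $\Phi=\exp(-G-\mathrm iG^*)$ is single-valued.

This function is analytic on the closed annulus, vanishes at the $v_j$, and has modulus less than one inside and equal to one on both circles. Its argument has nonzero derivative along each circle, and it winds once along the outer one. Normalize it by $\Phi(R)=1$. Then $\Phi(\bar v)=\overline{\Phi(v)}$, and so $\Phi(-R)=-1$.

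Define $h=\rho(1+\Phi)/(1-\Phi)$. At $v=\pm R$ the zeros and poles of the two factors cancel. All zeros and poles of $h$ therefore lie on the inner circle, at the points where $\Phi=-1$ and $\Phi=1$, respectively. They are simple and they alternate. Moreover, $h$ is imaginary on the inner circle, real on the outer circle, and positive on the two real segments of the annulus.

Regard $h$ as a function of $z=\sqrt t$ in the first quadrant. It is positive on the real axis and imaginary on the imaginary axis, and it has limits, finite or infinite, at $0$ and $\infty$. By reflection it extends to an odd real rational function $F(z)$. The variable $z$, or $1/z$ at $v=-1$, is a local coordinate at each point of the inner circle. Lemma 2.1(ii) thus applies to both $F$ and $1/F$, and gives $F=zS_2(z^2)$ and $1/F=zS_1(z^2)$ with $S_1,S_2\in\mathcal S$.

Then $h^2=S_2/S_1$, and (7) holds for $r_1=(t-a)S_1$ and $r_2=(t-b)S_2$. These two functions agree at the nodes. $\square$

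**3.2. The best single step.** For $t<a<b$, the function $\omega(t;a,b)$ is continuous and strictly increasing in $t$. By the maximum principle it is strictly decreasing in $a$. By (5), it tends to $1$ as $a\downarrow t$ and to $0$ as $a\uparrow b$. The equation

$$m\,\omega(1-e;\,1-E,\,1)=1$$

therefore defines a continuous increasing function $E=E_m(e)\in(0,e)$ on $(0,1)$, and $E_m\le E_2$. We set $E_m(0)=0$. Inverting (5) gives the parametric form

$$e=\operatorname{dn}^2\!\big(K(\mu)/m,\ \mu\big),\qquad E_m(e)=1-\mu^2.\tag{8}$$

We define the *greedy method* as follows. Regard $f$ as a function of $u$. Let $u_{k+1}$ be the infimum of the positive roots of all nonzero $r\in\mathcal R$ that agree $m$-fold with $f$ at $u_0,\dots,u_k$. This method is of type $(m,0)$. It is monotone because $f$ is one of the competing functions.

Suppose that $u_0,\dots,u_k<u^*$. Every competing root $a$ lies to the right of these nodes, and if $a<u^*$, then Theorem 3.1 applies with $b=u^*$. In particular $a\ge(1-E_m(e(t_k)))u^*>u_k$. Passing to the infimum, we find that either $u_{k+1}=u^*$ or

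$$m\sum_{j=0}^k\omega(u_j;u_{k+1},u^*)\le1.\tag{9}$$

**Theorem 3.2.** *Let $m\ge2$ and $p\ge0$.*

(i) *From any $t_0\le t^*$, the greedy method satisfies $0\le e(t_{k+1})\le E_m(e(t_k))$. This remains true if it uses only the data at the last iterate.*

(ii) *Let $0<e<1$. For any monotone method of type $(m,p)$, the supremum of $e(t_1)$ over all secular functions and all $t_0$ with $0\le e(t_0)\le e$ is at least $E_m(e)$. For an arbitrary method of this type, the supremum of $|e(t_1)|$ is at least $E_m(e)/(2-E_m(e))$.*

(iii) *One has $E_2(e)=e^2$, and $E_m(e)\sim4^{2-m}e^m$ as $e\to0$.*

*Proof.* Part (i) was shown just before (9), using only the node $u_k$.

For (ii), take $0<e'<e$, $t_0=1-e'$ and $a=1-E_m(e')$. Theorem 3.1 gives two functions in $\mathcal R$, with roots $a$ and $1$, that agree $m$-fold at $t_0$. Apply Lemma 2.2 to them with $I=[t_0,2]$. We obtain two secular functions on which the method returns the same $t_1$.

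Let $a'$ and $b'$ be their roots in the variable $u$. As $\eta\to0$, we have $a'\to a$ and $b'\to1$, and eventually $0\le e(t_0)\le e$ for both functions. A monotone method must return $u_1\le a'$, so its error on the second function is at least $1-a'/b'$. Any method has an error of modulus at least $(b'-a')/(b'+a')$ on one of the two. Now let $\eta\to0$ and then $e'\uparrow e$.

For (iii), the identity $\operatorname{dn}^2(K/2,\mu)=\sqrt{1-\mu^2}$ and (8) give $E_2(e)=e^2$. Write $E=E_m(e)\le e^2$. The upper limit $x$ of the integral in (5) satisfies $1-x^2=(e-E)/(1-E)\sim e$. The integrand differs from $(1-y^2)^{-1}$ by at most $E(1-y^2)^{-2}$. The integral is therefore

$$\operatorname{artanh}x+O(E/e)=\tfrac12\log(4/e)+o(1).$$

Since $K(\mu)=\frac12\log(16/E)+o(1)$, we obtain $\log(16/E)=m\log(4/e)+o(1)$, as claimed. $\square$

*Remark.* For $m=2$ and $m=3$, the greedy step without memory is a known method. Let $P$ be the Taylor polynomial of degree $m-1$ of $u^{m-2}r(u)$ at $u_k$. Term by term, one checks that $P/u^{m-2}$ belongs to $\mathcal R$ and lies above $r$ for $u>u_k$. Its root is thus the smallest competing root. For $m=2$ this is Newton's method for $(\delta-t)f(t)$, and for $m=3$ it is Gragg's method [2]. In particular, the improvements in [12] help on individual equations, but none of them lowers the worst-case bound $e^2$ for a step.

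**3.3. The number of steps.** By Theorem 3.2, giving up monotonicity gains at most a factor of two in the worst-case error of one step. Over many steps the difference is much larger.

Let $N_{m,p}(\kappa)$ be the least $N$ for which some monotone method of type $(m,p)$ guarantees $e(t_N)\le1/2$, for all secular functions and all starting points with $1\le u^*/u_0\le\kappa$.

**Theorem 3.3.** *For $m\ge2$, $p\ge0$ and $\kappa>2$,*

$$\frac{\log(\kappa/2)}{2\log(m+1)}\ \le\ N_{m,p}(\kappa)\ \le\ 1+\frac{\log\kappa+6}{2\log(1+2m/\pi)}.$$

*For every $\gamma>2/\pi$ there is an $m_0$, depending only on $\gamma$, such that for $m\ge m_0$ the number $m+1$ in the lower bound can be replaced by $\gamma m$.*

*Proof. The lower bound.* By Lemma 2.4, it suffices to prove $N_{m,p}(\kappa)\ge\log(\kappa/2)/\log q$ for every admissible $q$. Let $N\ge0$ be the largest integer with $2q^N<\kappa$, and choose $T\in(2q^N,\kappa)$. With $S$ and $S_k$ as in (4), and with $\beta=S(T)/T$, put

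$$r_0=\beta t-S,\qquad r_k=\beta t-(1-t/q^k)S_k\quad(1\le k\le N).$$

These functions belong to $\mathcal R$. The root of $r_0$ is $T$, and $r_k(q^k)>0$.

Apply Lemma 2.2 with $I=[1,\kappa]$ and a small $\eta$. We obtain secular functions $f_0,\dots,f_N$ with the same side information and with the following properties:

- the root $t^*$ of $f_0$ exceeds $2q^N$, and $u^*/u_0\le\kappa$ when $t_0=1$;
- $f_k(q^k)>0>f_0(q^k)$ for $1\le k\le N$;
- $f_k$ agrees $m$-fold with $f_0$ at $1,q,\dots,q^{k-1}$.

Run a monotone method of type $(m,p)$ on $f_0$ from any $t_0\le1$. We claim that

$$t_k\le q^k\qquad(0\le k\le N).\tag{10}$$

Suppose that $1\le k\le N$ and that $t_j\le q^j$ for $j<k$. Define

$$\tilde f=f_0+\Pi\,(f_k-f_0),\qquad\Pi(t)=\prod_{j<k}\Big(\frac{t-t_j}{t-q^j}\Big)^m.$$

The poles of $\Pi$ are cancelled by zeros of $f_k-f_0$. The poles of $f_k-f_0$ are negative, and $0<\Pi\le1$ on the negative axis. Each weight of $\tilde f$ is therefore a convex combination of the corresponding weights of $f_0$ and $f_k$. Furthermore, $\tilde f-f_0$ is $O(t^{-2})$ and vanishes $p$ times at $\delta/2$.

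Thus $\tilde f$ is a secular function with the same side information as $f_0$, and it agrees $m$-fold with $f_0$ at $t_0,\dots,t_{k-1}$. In particular $\tilde f(t_0)<0$, and the method produces the same $t_k$ for both functions. Since $\Pi(q^k)\ge1$, we have

$$\tilde f(q^k)\ge f_k(q^k)>0.$$

The root of $\tilde f$ is therefore less than $q^k$, and monotonicity on $\tilde f$ forces $t_k<q^k$. This proves (10).

For $t_0=1$ and $k\le N$ we now have $u_k/u^*\le t_k/t^*<1/2$. Hence $N_{m,p}(\kappa)\ge N+1\ge\log(\kappa/2)/\log q$.

*The upper bound.* Run the greedy method, write $x_k=u_k/u^*$, and suppose that $x_N<1/2$. By Theorem 3.2, $1-x_{k+1}\le(1-x_k)^2$, so $x_{k+1}\ge\frac32x_k$ for $k<N$. With $X_k=\sum_{j\le k}\sqrt{x_j}$, summing geometric series gives

$$\sum_{k\le N}x_k<\frac32,\qquad X_N<4.$$

The integrand in (5) is at least one. For $\mu^2\le1/2$ we also have

$$K(\mu)\le\frac\pi2(1-\mu^2)^{-1/2}\le\frac\pi2(1+\mu^2).$$

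Inequality (9) therefore gives, for $k<N$,

$$\sqrt{x_{k+1}}\ge\frac{2m}{\pi}\,\frac{X_k}{1+x_{k+1}},\qquad\text{and hence}\qquad X_{k+1}\ge\frac{1+2m/\pi}{1+x_{k+1}}\,X_k.$$

Multiplying these inequalities and using $X_0\ge\kappa^{-1/2}$, we obtain

$$(1+2m/\pi)^N<4\exp(3/2)\sqrt\kappa .$$

Thus $2N\log(1+2m/\pi)<\log\kappa+6$ whenever $e(t_N)>1/2$, which proves the upper bound. $\square$

*Remark.* Bisection of $\log u$ on $[u_0,\kappa u_0]$ produces a point with $0\le e\le1/2$ after $\lceil\log_2\log_2\kappa\rceil$ evaluations of the sign of $f$. Such a preliminary search is a familiar device (cf. [16]). Theorem 3.3 shows that a monotone method, however good its interpolant, needs exponentially more evaluations in the worst case.

*Remark.* A starting rule does not avoid the slow phase. Adjoin $t-1/2$ to the functions to which Lemma 2.2 is applied in the proof. One of the resulting secular functions then has its root below $1$. Any rule that always produces a point of $(0,t^*]$ from the side information must therefore produce $t_0<1$ for $f_0$, and (10) applies. For $p\ge2$ this covers the FW1 method started at the midpoint, whose first step takes it to the left of the root.

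## 4. AN EXPLICIT EXAMPLE

Lemma 2.2 gives no control over $n$ or over the scaling of the data. One might suspect that the slow equations are so degenerate that deflation would remove them. We therefore give a direct example, with a weaker constant. It remains slow even for a method that knows every weight in advance to within, say, one percent.

Fix $m\ge2$, $N\ge1$ and $0<\eta<1$. Put

$$Q=1+\frac{5m}\eta,\qquad T=\frac{Q^{-2N}}4,\qquad a_j=TQ^j,\qquad s=4+a_N+2m\sum_{j=0}^{N-1}a_j.$$

Define polynomials $U$ and $V$ by

$$A(z)=(z+1)^4(z+a_N)\prod_{j=0}^{N-1}(z+a_j)^{2m}=U(z^2)+zV(z^2),$$

and let

$$f(t)=\frac{t-T}{s-1}\left(\frac{U(t)}{tV(t)}+\frac1{1-t}\right).$$

**Theorem 4.1.** (i) *The function $f$ is a secular function with $n=mN+4$, $\delta=1$ and $t^*=T$. Its poles lie in $(-7,1]$ and are at least $(T/n)^2$ apart. Its weights lie between $T^2/(8n)$ and $10$.*

(ii) *Let a method of type $(m,0)$ be monotone on those secular functions that have the same poles as $f$ and whose weights differ from those of $f$ by a relative amount of at most $\eta$. If it is applied to $f$ with $t_0\le T^2$, then $t_k\le Q^{2k}T^2\le t^*/4$ for $0\le k\le N$.*

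*Proof.* We have $a_N<1/44$ and $4<s<4.04$. The function $\Theta(y)=\arg A(\mathrm iy)$ increases from $0$ to $(n-2)\pi+\pi/2$ on $[0,\infty)$, and $0<\Theta'\le2n/T$. Define $y_l$ by $\Theta(y_l)=l\pi$ for $0\le l\le n-2$. Then $y_0=0$ and $y_{l+1}-y_l>T/n$. Since $\Theta(\infty)-\Theta(y)\le s/y$, we also have $y_l\le2s/\pi$, and so $y_l^2+T<7$.

Both $U$ and $V$ have degree $n-2$, with leading coefficients $s$ and $1$. At $t=-y^2$ we have $U/(tV)=-\cot\Theta(y)/y$. Consequently

$$\frac{U(t)}{tV(t)}=\sum_{l=0}^{n-2}\frac{c_l}{t+y_l^2},\qquad c_0=\frac1{\Theta'(0)},\qquad c_l=\frac2{\Theta'(y_l)}\quad(l\ge1),\qquad\sum_lc_l=s.$$

Thus $f(\infty)=1$. The weight of $f$ at $-y_l^2$ is $c_l(y_l^2+T)/(s-1)$, and its weight at $1$ is $(1-T)/(s-1)$. Each weight is at least $T^2/(8n)$, and their sum is less than $(7s+1)/(s-1)<10$. This proves (i).

For (ii), suppose that $1\le k\le N$ and that $t_j\le a_j^2$ for $j<k$. Put $\tau=m\sum_{j<k}a_j$, so that $2T\le\tau<\eta a_k/5$. Write

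$$B(z)=(z+1)^4\prod_{j<k}(z+a_j)^{2m},\qquad \frac{A(z)}{B(z)}=U_k(z^2)+zV_k(z^2),$$

and define

$$W(t)=\prod_{j<k}(t-t_j)^m,\qquad D=\frac{WV_k}V,\qquad\tilde f=f+\frac{\eta T}{2\tau(s-1)}\,D.$$

The function $D$ is $O(t^{-2})$ and has no pole at $0$ or $1$.

At a zero $t=-y^2$ of $V$ we have $A(\mathrm iy)=U(t)$, and hence $yV_k(t)=U(t)\operatorname{Im}(1/B(\mathrm iy))$. We also have $|W(t)|\le|B(\mathrm iy)|$ and

$$\arg B(\mathrm iy)\equiv4\arctan y-2m\sum_{j<k}\arctan(a_j/y)\pmod\pi.$$

The ratio of the residues of $D$ and $(s-1)f$ at this pole therefore has modulus

$$\frac{y\,|W(t)|\,|\operatorname{Im}(1/B(\mathrm iy))|}{y^2+T}\le\frac{y\,|\sin\arg B(\mathrm iy)|}{y^2+T}\le\frac{4y^2+2\tau}{y^2+T}\le\frac{2\tau}T.$$

It follows that $\tilde f$ is a secular function whose weights differ from those of $f$ by a relative amount of at most $\eta$. It has the same side information of depth $0$ as $f$, and it agrees $m$-fold with $f$ at $t_0,\dots,t_{k-1}$.

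Now take $z=a_k$. Both $A$ and $A/B$ vanish at $-z$. Hence $U(z^2)=zV(z^2)$ and $V_k(z^2)/V(z^2)=1/B(z)$, so that

$$D(z^2)\ge(1+z)^{-4}\prod_{j<k}\Big(\frac{z-a_j}{z+a_j}\Big)^m\ge(1-4z)\Big(1-\frac{2\tau}z\Big)>\frac25.$$

Using $z\ge T$ and $\eta/(5\tau)>1/z$, we obtain

$$(s-1)\tilde f(z^2)>z-\frac Tz-T+\frac{\eta T}{5\tau}>0.$$

The root of $\tilde f$ is thus less than $a_k^2$. The method produces the same $t_k$ for $f$ and $\tilde f$, so $t_k<a_k^2=Q^{2k}T^2$. The result follows by induction, since $a_N^2=T/4$. $\square$

For fixed $m$ and $\eta$, all gaps and weights in this example are at least $\varepsilon=T^2/(8n^2)$, and $\log(1/\varepsilon)=O(N)$. A monotone method of type $(m,0)$ therefore needs $\Omega(\log(1/\varepsilon))$ steps to obtain even one correct binary digit of $t^*$, on equations of size $O(\log(1/\varepsilon))$ with bounded data and no gap or weight below $\varepsilon$.
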